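\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,pifont}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}[1]{\medskip\noindent{\bf Proof of #1}\quad}{\hfill$\blacksquare$\medskip}
\newcommand{\rulebox}[1]{\begin{center}\fbox{\begin{minipage}{0.88\textwidth}\sffamily\begin{enumerate}#1\end{enumerate}\end{minipage}}\end{center}}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{The Minimax Price of Cellular Classification}}}
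\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent In a cellular tree classifier, each node decides whether and how to split by looking only at the data it receives. Biau and Devroye showed that such classifiers can be consistent, and left open the question of minimax lower bounds. We prove that the cellular constraint can cost a power of the sample size, and we determine the power. Let the observation be uniform on $[0,1]^d$, $d\ge2$, and let the regression function be $s$-H\"older, $0<s<1$, and a sum of functions of $d-1$ variables. Up to logarithmic factors, the best excess error that a cellular classifier can guarantee is $n^{-s/(2s+d)}$ with axis-parallel splits and $n^{-s/(s+d)}$ with hyperplane splits. Non-cellular trees with the same splits and the same majority vote achieve $n^{-s/\max(d,2s+d-1)}$. The lower bounds put no restriction on the splitting and stopping rules, and they persist when the cells are told $n$. With spherical splits, in contrast, randomized cells can imitate any classifier.
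\medskip

\noindent\emph{Index Terms} --- Classification, tree classifiers, cellular computation, minimax lower bounds, additive models, convex geometry.
\medskip

\noindent\emph{2020 Mathematics Subject Classification}: 62H30, 62C20, 62G20, 52A22.
\end{abstract}

\section{Introduction}
\subsection{The problem}

A classification tree can be grown by many copies of one program. Each copy, called a cell, receives a list of labeled points. It either takes a majority vote, or cuts the list in two and hands the parts to two new cells. Biau and Devroye (2013) named the resulting rules cellular tree classifiers. They proved that some of them are consistent for all distributions with nonatomic marginals, although no cell knows the size of the original sample. They also pointed out that the model had no minimax theory of lower bounds. The question behind this remark is whether anything is lost by growing a tree from local decisions, when those decisions may be arbitrarily clever. The present paper answers it.
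\medskip

Let $(\bX,Y)$ take values in $\mathbb R^d\times\{0,1\}$, and let $\mathcal D_n=((\bX_1,Y_1),\hdots,(\bX_n,Y_n))$ consist of independent copies of this pair. A classifier $g_n$ built from $\mathcal D_n$ has error probability $L(g_n)=\mathbb P\{g_n(\bX)\ne Y\,|\,\mathcal D_n\}$, and $L^\star$ denotes the Bayes error. If $\mu$ is the law of $\bX$ and
$$f(\bx)=2\,\mathbb P\{Y=1\,|\,\bX=\bx\}-1,$$
then the expected excess error is
\begin{equation}\label{excess}
\mathcal E(g_n)=\E L(g_n)-L^\star=\E\int(f_+-fg_n)\,\mathrm d\mu ,
\end{equation}
where $f_+=\max(f,0)$. We compare the best guarantees on $\mathcal E(g_n)$ that are available to cellular and to non-cellular trees.
\medskip

A good deal is known about particular trees. Globally optimized trees attain minimax rates, up to logarithms, over many smoothness classes (Scott and Nowak, 2006; Xu, Ghosh and Tan, 2026). Under structural assumptions, so does CART with an $n$-dependent stopping threshold (Xu, Cai and Tan, 2026). Rates for oblique trees are given by Cattaneo, Chandak and Klusowski (2024).

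Among lower bounds, the closest to ours is due to Tan, Agarwal and Yu (2022). They show that axis-parallel regression trees suffer from the curse of dimensionality on additive models, provided the partition is independent of the responses averaged in the leaves. Blanc, Lange and Tan (2020) and Tan, Klusowski and Balasubramanian (2024) treat families of greedy criteria on Boolean features. A general cell obeys neither restriction: it may use all its labels, and it may simulate all its descendants before it cuts. Lower bounds in distributed estimation (e.g., Zhang et al., 2013) do not apply either, since there the data are allotted to the machines in advance.

\subsection{What a cell can tell its children}

The apparent weakness of a cell is that it does not know $n$. The weakness we exploit is different. When $f$ has a global structure, such as additivity, distant observations are informative about $f(\bx)$. A large cell can use them and a small one cannot, so the large cell has to pass on what it has learned.

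It has exactly one way of doing so, which is to choose the points that the child receives. The capacity of this channel depends on the geometry of the splits. A box can be chosen in at most $(n+1)^{2d}$ ways, and thus carries $\mathrm O(\log n)$ bits. A convex set holding $N$ points carries at most about $N^{(d-1)/(d+1)}$ bits. With spheres, a cell can remove any points it likes.
\medskip

Here is an informal account of the hyperplane case. Suppose that $f$ is an $s$-H\"older sum of functions of $d-1$ variables, and that we want accuracy $\delta^s$ at resolution $\delta$. A cell of width $\rho$ can estimate $f$ that well only if $n\delta^{d-1}\rho\,\delta^{2s}\gtrsim1$. Such a cell can act on its knowledge by cutting off caps of diameter $\delta$ and arranging the outcome of the vote in each of them. On a round cell of radius $\rho$, these caps have volume $\delta^{d+1}/\rho$, and they contain data only if $n\delta^{d+1}/\rho\gtrsim1$. The product of the two conditions is $n\delta^{s+d}\gtrsim1$. We prove that this strategy can be carried out, and that no other does better.

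\section{Minimax rates for cellular tree classifiers}
\subsection{A mathematical model}

We use the model of Biau and Devroye (2013). The input of a cell is a list of labeled points, in their original order. A measurable function of the input tells the cell to stop, or gives it a split from a prescribed class. All cells use the same function. In a randomized classifier, the function also takes an independent uniform random variable attached to the node. The tree must be finite with probability 1. Each leaf takes a majority vote, and ties go to class 0. In particular, an empty leaf votes 0.

We consider splits by axis-parallel hyperplanes, by arbitrary hyperplanes, and by spheres (a closed ball, possibly of radius 0, against its complement). In our hyperplane constructions, as in those of Biau and Devroye, points lying on the cut are sent to neither child. The lower bounds also allow the cut to belong to one of its sides. Under both conventions, a cell corresponds to a convex region, and its input consists of the observations in that region. The region itself is not part of the input.

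A \emph{non-cellular tree} is a finite tree with majority votes in the leaves, whose splits may depend on all of $\mathcal D_n$ in any manner.
\medskip

Our lower bounds hold in a more generous model. Fix $\kappa\ge0$. In an \emph{assisted} cellular classifier, the program may be randomized and may depend on $n$, and every cell receives from its parent a message in $\{1,\hdots,\lfloor n^\kappa\rfloor\}$. The message of the root is an arbitrary function of $\mathcal D_n$.

\begin{rem}
The message can hold the depth of the node (up to $n$) or a global tuning parameter. For example, take CART (Breiman et al., 1984), pruned by minimizing the number of training errors plus $\alpha$ times the number of leaves. Whether a node is kept internal depends only on its data and on the position of $\alpha$ among the fractions $i/j$, $0\le i\le n$, $1\le j\le n$. This classifier is therefore assisted cellular, however $\alpha$ is selected from the data.
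\end{rem}

From now on, $d\ge2$, $0<s<1$, and $\bX$ is uniform on $[0,1]^d$, so that $\mu$ is the volume. Let $\mathcal F_p$ be the set of functions $f:[0,1]^d\to[-1,1]$ that are sums of functions of $p$ coordinates each and satisfy
$$|f(\bx)-f(\by)|\le\|\bx-\by\|^s .$$
Thus $\mathcal F_1$ is the additive model, $\mathcal F_1\subset\mathcal F_{d-1}$, and the two classes coincide in the plane. The minimax excess error of a family of classifiers over $\mathcal F_p$ is the infimum over the family of $\sup_{f\in\mathcal F_p}\mathcal E(g_n)$.

The letters $c$ and $C$ denote positive constants that depend only on $d,s,\kappa$, and $u\asymp v$ means $cv\le u\le Cv$. All statements are for $n$ large enough. We put $Z_i=2Y_i-1$,
$$N(A)=\sum_{i=1}^n\mathbf 1_{[\bX_i\in A]},\qquad Z(A)=\sum_{i=1}^nZ_i\mathbf 1_{[\bX_i\in A]},\qquad a=\frac{d-1}{d+1}.$$

\subsection{Is there a price for being cellular?}

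\begin{theo}\label{main}
Up to powers of $\log n$, the minimax excess error over $\mathcal F_{d-1}$ is as follows.
\begin{center}\upshape\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Cellular trees, axis-parallel splits & $n^{-s/(2s+d)}$\\
Cellular trees, hyperplane splits & $n^{-s/(s+d)}$\\
Non-cellular trees, axis-parallel or hyperplane splits & $n^{-s/\max(d,\,2s+d-1)}$\\
Randomized cellular trees, spherical splits & $n^{-s/(2s+d-1)}$\\
All classifiers & $n^{-s/(2s+d-1)}$\\
\hline
\end{tabular}
\end{center}
In the first two lines, the lower bounds hold for assisted classifiers, and the upper bounds are attained by non-randomized classifiers that use neither messages nor the value of $n$.
\end{theo}

Since $2s+d>s+d>\max(d,2s+d-1)$, there is a polynomial price in every dimension $d\ge2$ and for every $s\in(0,1)$. For additive models in the plane with $s=1/3$, the first four rates are $n^{-1/8}$, $n^{-1/7}$, $n^{-1/6}$ and $n^{-1/5}$. The third line shows that the loss comes from the cellular constraint, since the same splits and the same vote do better without it. The last line is the familiar rate for interaction models (see Stone, 1994, for regression, and Yang, 1999, for classification) and serves as a benchmark.

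Sections 3, 4 and 5 treat the three classes of splits. Section 6 analyzes the optimal hyperplane classifier. Section 7 contains the technical lemmas and completes the proof of Theorem \ref{main}.

\section{Axis-parallel splits}
\subsection{Blind cells}\label{hard}

All our lower bounds use the same random regression function. Let $p\in\{1,d-1\}$, let $M$ be a positive integer, and put $\delta=1/M$ and $h=\delta^s$. There are $d$ sets $J\subset\{1,\hdots,d\}$ of size $p$. A \emph{$J$-tube} is a subset of the cube obtained by fixing the integers $\lfloor x_j/\delta\rfloor$, $j\in J$. Give every tube an independent coefficient, uniform on $[-1,1]$, and let $\omega_J(\bx)$ be the coefficient of the $J$-tube containing $\bx$. Set
$$f_\omega(\bx)=\frac hd\sum_J\omega_J(\bx)\psi_J(\bx),\qquad\psi_J(\bx)=\min_{j\in J}\mathrm{dist}(x_j/\delta,\mathbb Z).$$
Each $\omega_J\psi_J$ is $(1/\delta)$-Lipschitz and bounded by $1/2$. Hence $f_\omega\in\mathcal F_p$ and $|f_\omega|\le h/2$.

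For a convex set $A\subset[0,1]^d$ of positive volume, let
$$r_J(A)=\frac{\mu(A)}{\max_T\mu(A\cap T)},\qquad r(A)=\max_Jr_J(A),$$
where $T$ ranges over the $J$-tubes. Roughly, $r(A)$ is the number of coefficients that must be known to classify $A$ well. Define
$$H(v)=\begin{cases}\log n&\mbox{for axis-parallel splits,}\\(1+nv)^a\log^2n&\mbox{for hyperplane splits.}\end{cases}$$
Let $\eps=(64d)^{-d-1}/8$, and let $C_1$ be the constant of Lemma \ref{blind}. We call $A$ \emph{spread} if $r(A)\ge C_1\log n$, and \emph{blind} if
\begin{equation}\label{defblind}
r(A)\ge C_1\big(nh^2\mu(A)+H(\mu(A))\big).
\end{equation}
The two terms on the right account for what the cell learns from its own labels and for what its ancestors can tell it.

Suppose that certain regions are declared \emph{thin}, and the others \emph{thick}. Follow each path from the root until it meets a thin node or ends in a thick leaf. The nodes reached in this way form the \emph{frontier}. Their regions partition the cube up to a null set.

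\begin{pro}\label{frontier}
Consider an assisted cellular classifier. Assume that in every realization, apart from cells of total volume at most $\eps$, each frontier cell with $\mu(A)\ge\eps/n$ is either thin and blind, or thick and spread. Then
$$\sup_{f\in\mathcal F_p}\mathcal E(g_n)\ge\eps h.$$
If no region is declared thin, the same holds for non-cellular trees.
\end{pro}

\begin{pf}{Proposition \ref{frontier}}
Draw $\omega$, and then $\mathcal D_n$ according to $f_\omega$. Condition on both, and on the random variables of the thick nodes down to the frontier. On a frontier cell $A$, let $G$ be the conditional expectation of $g_n$. If $A$ is a thick leaf, $G$ is the constant 0 or 1. If $A$ is thin, $G$ is a fixed function of the input and the message of $A$. Lemma \ref{blind} gives a set $W$ with $\E\mu(W)=(64d)^{-d}$ such that, with probability $1-\mathrm O(1/n)$,
\begin{equation}\label{local}
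\int_A\big((f_\omega)_+-f_\omega G\big)\,\mathrm d\mu\ge\frac h{64d}\,\mu(A\cap W)-2\eps h\,\mu(A)
\end{equation}
for all the blind and spread cells in the assumption. Inequality (\ref{local}) also holds for empty cells, because there $G=0$, while $f_\omega\ge h/(64d)$ on $W$.

At most $n$ frontier cells are nonempty, so the nonempty ones with $\mu(A)<\eps/n$ have total volume at most $\eps$. Thus (\ref{local}) holds outside cells of total volume $2\eps$. The integrand is nonnegative everywhere. By (\ref{excess}), the average of $\mathcal E(g_n)$ over $\omega$ is at least
$$\frac h{64d}\big((64d)^{-d}-2\eps-\mathrm O(1/n)\big)-2\eps h\ge\eps h.$$
\end{pf}

\subsection{The curse of dimensionality}

With axis-parallel splits, cells gain at most a logarithmic factor from additivity.

\begin{theo}\label{axis}
Every assisted cellular classifier with axis-parallel splits satisfies
$$\sup_{f\in\mathcal F_1}\mathcal E(g_n)\ge c\,(n\log^{d-1}n)^{-s/(2s+d)}.$$
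There is a non-randomized cellular classifier with axis-parallel splits such that $\mathcal E(g_n)\le Cn^{-s/(2s+d)}\sqrt{\log n}$ for all $f\in\mathcal F_d$.
\end{theo}

For the construction we need two terms. Given an input with at least two distinct points, let $Q$ be the smallest dyadic cube that contains them, and let $\rho$ be its side. The input \emph{fills} $Q$ if each of the $2^d$ dyadic subcubes of side $\rho/2$ contains one of its points. To \emph{halve} is to cut through the center of $Q$, perpendicularly to the first axis for which both halves contain input points.

\begin{pf}{Theorem \ref{axis}}
Take $p=1$, $M=\lceil C_2(n\log^{d-1}n)^{1/(2s+d)}\rceil$ and $\ell=2C_1\delta\log n<1$. Declare a box thin if the product of its $d-1$ shortest sides is at most $\ell^{d-1}$. The root is thick. A thick box has at least two sides longer than $\ell$, and a split changes only one side. Therefore the longest side $\ell_A$ of every frontier cell $A$ exceeds $\ell$, and
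$$r(A)\ge\ell_A/\delta\ge2C_1\log n.$$
In particular, thick leaves are spread. If $A$ is thin, then also
$$nh^2\mu(A)\le nh^2\ell^{d-1}\ell_A\le n\delta^{2s+d}(2C_1\log n)^{d-1}\,r(A)\le\frac{r(A)}{2C_1}$$
for $C_2$ large enough. So $A$ is blind, and Proposition \ref{frontier} applies.

For the upper bound, let a cell with $N$ points stop if it has fewer than two distinct points, or if its input fills $Q$ and $N\le\rho^{-2s}$. Otherwise it halves. A cube that is halved once is cut into its $2^d$ subcubes, because the intermediate boxes do not fill it. On the event of Lemma \ref{sample}, part $(i)$ of that lemma shows that all leaves are cubes of side $\rho\asymp n^{-1/(2s+d)}$. By part $(iv)$, the vote can disagree with the sign of $f(\bx)$ only if $|f(\bx)|\le C\rho^s+C\sqrt{\log n/(n\rho^d)}$.
\end{pf}

\section{Hyperplane splits}
\subsection{A lower bound}

The preceding argument fails for hyperplanes, since a thick cell can now cut off a piece that is small in every direction. We show that such pieces cannot make up much of the cube. Cutting off a sharply curved piece lowers the surface area of the parent, and only a limited amount of surface area is ever created.

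\begin{theo}\label{lower}
Every assisted cellular classifier with hyperplane splits satisfies
$$\sup_{f\in\mathcal F_{d-1}}\mathcal E(g_n)\ge c\,(n\log^4n)^{-s/(s+d)}.$$
\end{theo}

Let $S(A)$ be the surface area and $w(A)$ the minimal width of a convex body $A$. The inradius of $A$ lies between $\mu(A)/S(A)$ and $d\mu(A)/S(A)$, and also between $w(A)/(2d)$ and $w(A)/2$. Consequently,
\begin{equation}\label{convex}
\mu(A)\asymp w(A)S(A),\qquad\mu(A)\ge c\,w(A)^d,\qquad S(A)\ge c\,w(A)^{d-1}.
\end{equation}

\begin{pro}\label{surface}
Let $0<\rho\le1/2$, and declare $A$ thin if $w(A)\le\rho$. For every finite tree of hyperplane splits of $[0,1]^d$, the thin frontier cells of positive volume satisfy
$$\sum_A\frac{\mu(A)^2}{S(A)^{1/a}}\le\frac{C\log(1/\rho)}\rho .$$
\end{pro}

\begin{pf}{Proposition \ref{surface}}
We ignore null cells, and splits that miss the interior of their cell. For a split, let $F$ be the common facet of the two children and $|F|$ its area. The surface areas of the children add up to that of the parent plus $2|F|$. For a thin frontier cell $A$ created along $F$, put $\Delta(A)=S(A)-2|F|$. We first claim that
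\begin{equation}\label{drop}
\Delta(A)\ge c\,w(A)^2S(A)^{1-2/(d-1)}\ge c\,\mu(A)^2/S(A)^{1/a}.
\end{equation}
The second inequality follows from (\ref{convex}). So does the first when $|F|<S(A)/4$, since then $\Delta(A)\ge S(A)/2$.

Assume $|F|\ge S(A)/4$. The closure of $A$ contains a cone with base $F$ and height $t\ge w(A)$. Let $\sigma_i$ be the $(d-2)$-dimensional measures of the facets of $F$ (equal to 1 if $d=2$). Let $u_i$ be the signed distances from the projection of the apex to their affine hulls, so that $\sum\sigma_iu_i=(d-1)|F|$. Surface area is monotone on convex sets. With the triangle inequality, this gives
$$S(A)-|F|\ge\frac1{d-1}\sum_i\sigma_i\sqrt{u_i^2+t^2}\ge\sqrt{|F|^2+\Big(\frac{t\sum_i\sigma_i}{d-1}\Big)^2}.$$
The isoperimetric inequality yields $\sum\sigma_i\ge c|F|^{(d-2)/(d-1)}$. Squaring, we get $S(A)\Delta(A)\ge c\,w(A)^2S(A)^{2(d-2)/(d-1)}$, which is (\ref{drop}).

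Next we sum over the tree. If a thick node has exactly one thin child $A$, its surface area exceeds that of its thick child by $\Delta(A)$. If it has two thin children, their values of $\Delta$ add up to at most its surface area. By telescoping,
$$\sum_A\Delta(A)\le2d+{\sum}'\,2|F|,$$
where $\sum'$ runs over the splits with two thick children. For such a split, let $B$ be the child of smaller volume. Then $2|F|\le S(B)\le C\mu(B)/\rho$. Thick cells have volume at least $c\rho^d$, and the volume at least halves each time a path enters a smaller child. Hence each point lies in at most $C\log(1/\rho)$ of the sets $B$, and $\sum'\mu(B)\le C\log(1/\rho)$.
\end{pf}

\begin{pf}{Theorem \ref{lower}}
Take $p=d-1$. Some axis makes an angle of cosine at least $1/\sqrt d$ with the direction of minimal width of $A$. The chords of $A$ parallel to that axis have length at most $\sqrt d\,w(A)$. Using the tubes along this axis, we obtain
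\begin{equation}\label{r}
r(A)\ge\frac{\mu(A)}{\sqrt d\,\delta^{d-1}w(A)}\ge\frac{c\,S(A)}{\delta^{d-1}}.
\end{equation}
Let $M=\lceil(n\log^4n)^{1/(s+d)}\rceil$, so that $n\delta^{s+d}\log^4n\le1$. Declare $A$ thin if
$$w(A)\le\rho=\frac{\delta^{1-s}\log^4n}{2\sqrt d\,C_1}.$$
Note that $\rho\to0$. Thick leaves are spread, as $r(A)\ge c(\rho/\delta)^{d-1}\ge c\delta^{-s}$. For a thin cell, (\ref{r}) gives
$$nh^2\mu(A)\le\sqrt d\,n\delta^{2s+d-1}\rho\,r(A)\le r(A)/(2C_1).$$
Put $R=c_2\delta^{1-s}\log^3n$. By Proposition \ref{surface}, the thin frontier cells with $S(A)^{1/a}<R\mu(A)$ have total volume at most $CR\log(1/\rho)/\rho$. This is at most $\eps$ if $c_2$ is small. Every other thin frontier cell with $n\mu(A)\ge\eps$ satisfies
$$r(A)\ge\frac{c\,(R\mu(A))^a}{\delta^{d-1}}=c\,(n\mu(A))^a\Big(\frac R{n\delta^{d+1}}\Big)^a\ge c\,(1+n\mu(A))^a\log^{7a}n .$$
Since $7a\ge7/3>2$, this exceeds $2C_1H(\mu(A))$. The cell is blind, and Proposition \ref{frontier} concludes the proof.
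\end{pf}

\subsection{A peeling classifier}

The matching construction has two ingredients. The first lets a small cell vote 1 on most of its region, even when its labels are nearly pure noise. To \emph{sweep}, a cell stops if it is empty or has a strict majority of ones. Otherwise it sorts its points by their first coordinate and forms the partial sums $T_0=0,T_1,T_2,\hdots$ of their $Z_i$'s. It cuts perpendicularly to the first axis through the first point $j\ge1$ with $T_j\le0$.

\begin{fact}\label{sweep}
Suppose that a cell and all its descendants sweep, and that the first coordinates are distinct. Then every nonempty leaf votes 1, and there are at most $1+\max_{j\ge0}(-T_j)$ empty leaves.
\end{fact}

\begin{pf}{Fact \ref{sweep}}
The point on a cut has label 0. The left child is empty or has sum 1, so it stops. Hence, at each cut point, the original partial sum equals minus the number of empty leaves created so far. The rightmost leaf may add one more.
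\end{pf}

The second ingredient estimates $f$ at a point from observations elsewhere, in the spirit of marginal integration (Linton and Nielsen, 1995). Given intervals $I_j^0,I_j^1\subset[0,1]$, $1\le j\le d$, put $B_e=\prod_jI_j^{e_j}$ for $e\in\{0,1\}^d$, and, with $0/0=0$,
\begin{equation}\label{est}
\hat f=\sum_{e\ne0}(-1)^{1+e_1+\cdots+e_d}\,\frac{Z(B_e)}{N(B_e)}.
\end{equation}
This estimates $f$ on $B_0$ (Lemma \ref{estim}).
\medskip

Consider a cell whose input has $N$ points and diameter $D$, with $D=0$ if $N\le1$. When $D>0$, let $Q$ and $\rho$ be as in Section 3.2, and define
$$\delta=\rho^{1/(1-s)},\qquad h=\delta^s=\delta/\rho.$$
Place the origin at the center of $Q$. Let $m(\bx)$ be the distance from $\bx$ to the boundaries of the $2^d$ subcubes of $Q$, and let
$$b(\bx)=\min\big(m(\bx),\sqrt h\,\|\bx\|\big).$$
Let $\bz$ be the input point of largest norm. If $m(\bz)<2\delta$, put $\ell(\bz)=0$. Otherwise, let $I_j^0$ have endpoints $z_j$ and $z_j-\delta\,\mathrm{sign}(z_j)$, and let $I_j^1$ have endpoints $0$ and $z_j/2$. The cell evaluates (\ref{est}) on its own input, calls the result $\hat f(\bz)$, and puts
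$$\ell(\bz)=K^{-1}\min\big(\hat f(\bz)_+^{1/s},\,b(\bz)\big),\qquad K=8^{1+1/s}.$$
With $\gamma=2sd/(2-s)$, the cell applies the first of these rules that fits:
\rulebox{
\item[\ding{172}] If $ND^\gamma\le1$, sweep.
\item[\ding{173}] If $N>h^{-(d+1)}$, or if the input does not fill $Q$, halve.
\item[\ding{174}] Otherwise peel: cut along $\{\by:\ip\by\bz=\|\bz\|^2-\ell(\bz)^2/2\}$.
}
Ties are broken by the order of the list, and a cell stops if its input is not contained in $[0,1)^d$. Each child has fewer points than its parent, so the tree is finite.

\begin{theo}\label{upper}
The peeling classifier satisfies
$$\sup_{f\in\mathcal F_{d-1}}\mathcal E(g_n)\le Cn^{-s/(s+d)}\log^7n.$$
\end{theo}

The purpose of this classifier is to show that the exponent in Theorem \ref{lower} is exact. It uses the value of $s$ and the uniformity of $\bX$, and we have not tried to match the logarithms. The exponent for hyperplane splits over $\mathcal F_p$, $p\le d-2$, remains open.

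\section{Spherical splits}

Biau and Devroye (2013, Remark 2.1) note that one cannot make an arbitrary classifier cellular by letting the root cut along its decision boundary, because the children do not know that they should stop. With spheres, the root can leave them a sign in the data.

\begin{theo}\label{sphere}
Let $(g_n)$ be any sequence of non-randomized classifiers. There is a randomized cellular classifier $\tilde g_n$ with spherical splits such that, for every measurable $f$,
$$\mathcal E(\tilde g_n)\le\mathcal E(g_{n_0})+\mathcal E(g_{n_0/2})+C/n,$$
where $n_0$ is the largest power of two not exceeding $n/2$.
\end{theo}

Call an input \emph{marked} if at least a quarter of its ones come after its last zero. For an input of length $N\ge2$, let $g$ be the given classifier trained on the first $2^{\lfloor\log_2N\rfloor-1}$ points. By regularity of Lebesgue measure, there are closed balls $B_1,\hdots,B_k$, $k\ge1$, with rational centers and radii, that contain no input point and whose union differs from $\{g=0\}$, within the cube, by volume at most $N^{-2}$. Take the first such family in a fixed enumeration.
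\rulebox{
\item[\ding{172}] If the input is empty or all its labels are equal, stop.
\item[\ding{173}] Otherwise, if it is marked, cut off its last zero with a ball of radius 0.
\item[\ding{174}] Otherwise, do the same with probability $(kN)^{-2}$. With the remaining probability, cut off one of $B_1,\hdots,B_k$, chosen uniformly.
}

\begin{pf}{Theorem \ref{sphere}}
Every ball that is cut off is a leaf that votes 0. Cutting off a $B_i$ leaves the other child with the same input. The tree is thus finite with probability 1, and if the sample contains a one, $\tilde g_n=1$ exactly outside the balls. Deleting the last zero preserves the mark.

Put $q=\mathbb P\{Y=1\}$. Samples with no one contribute at most $q(1-q)^n\le1/n$ to the error. Suppose that the sample has $j\ge1$ ones and is marked, which includes the case $j=n$. Then $\tilde g_n=1$ almost everywhere. Given $j\le n/2$, the sample is marked with probability at most $(j/n)^{\lceil j/4\rceil}\le C/n$. If $j>n/2$, the last $\lceil n/8\rceil$ labels must be ones, and the contribution is at most $(1-q)q^{n/8}\le8/n$.

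It remains to treat unmarked samples. With probability at least $1-2n^{-2}$, all the balls of the root are cut off before the first deletion. So on $\{f<0\}$, the excess error is at most that of $g_{n_0}$ on this set plus $\mathrm O(n^{-2})$.

For $\{f>0\}$, let $U$ and $V$ count the ones among the first $\lceil n/2\rceil$ and the last $\lfloor n/2\rfloor$ observations. If $3V\ge U$, the list is marked once the zeros of the second half are gone. Every unmarked list then begins with the first half of the sample, and its classifier $g$ is $g_{n_0}$ or $g_{n_0/2}$. The excess error on $\{f>0\}$ is at most the sum of theirs on this set, plus $\sum_{N\ge n/2}N^{-2}$. Finally, $\mathbb P\{3V<U\}\le\E e^{(U-3V)/10}\le e^{-cnq}$ and $\int f_+\mathrm d\mu\le q$, so this event contributes at most $qe^{-cnq}\le C/n$.
\end{pf}

\section{Proof of Theorem \ref{upper}}
\subsection{Notation and preliminary results}

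We work on the event of Lemma \ref{sample}, whose complement contributes $\mathrm O(1/n)$. The rest of the argument is deterministic.

In rule \ding{174}, we call $\bz$ the \emph{tip} of the cut, and the child that does not contain the origin its \emph{peel}. The cut \emph{removes} $\by$ if $\ip\by\bz\ge\|\bz\|^2-\ell(\bz)^2/2$, that is, if
\begin{equation}\label{remove}
\|\by-\bz\|^2\le\ell(\bz)^2+\|\by\|^2-\|\bz\|^2.
\end{equation}
The observations in the peel have norm at most $\|\bz\|$. They therefore lie within distance $\ell(\bz)$ of $\bz$, in a spherical cap of depth $\ell(\bz)^2/(2\|\bz\|)$. This cap has volume at most $Cv(\bz)$, where
$$v(\bz)=\ell(\bz)^{d+1}/\|\bz\|.$$
We first check that each cell infers its intended role from its input.

\begin{pro}\label{roles}
The halving steps partition $[0,1]^d$ into dyadic cubes for which $n\delta^{s+d}\asymp1$. In each such cube $Q$, the tree contains a chain $Q=A_0\supset A_1\supset\cdots\supset A_\tau$, where $A_{i+1}$ is obtained from $A_i$ by peeling with respect to the same cube $Q$. The peels, the cell $A_\tau$ and all their descendants sweep. Moreover, $\mu(A_\tau)\le C\rho^dh$.
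\end{pro}

\begin{pf}{Proposition \ref{roles}}
We use Lemma \ref{sample}$(i)$ throughout, together with the identities
$$n\rho^dh^{d+1}=n\delta^{s+d},\qquad(\rho\sqrt h)^\gamma=h^d.$$
A dyadic cube with $n\delta^{s+d}\ge c$ is filled by its data. For this cube, and for the boxes obtained from it by fewer than $d$ halvings, $N\asymp n\rho^d$ and $D\asymp\rho$. Thus $ND^\gamma\ge cn\rho^dh^d=cn\delta^d\to\infty$, and rule \ding{172} does not apply. The cube is therefore cut into its $2^d$ subcubes if and only if $Nh^{d+1}>1$. The first assertion follows by induction from the root. In the resulting cubes, $\rho$, $\delta$ and $h$ have the order of negative powers of $n$, and $n\rho^d\asymp h^{-(d+1)}$.

Let $R_i$ be the largest norm of an observation in $A_i$. Earlier tips have norm at least $R_i$, and $\ell(\bz)\le\|\bz\|$. Hence $A_i$ contains the interior points of $Q$ of norm less than $R_i/2$. Suppose that $A_i$ does not sweep. Then $N>D^{-\gamma}\ge n^c$, so $nR_i^d\ge cn^c$, and the input of $A_i$ fills $Q$. Its smallest dyadic cube is thus $Q$. As $N$ has only decreased, $N\le h^{-(d+1)}$, and $A_i$ peels.

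For a peel, $\ell(\bz)\le\sqrt h\|\bz\|$ gives $D\le C\rho\sqrt h$ and $N\le Cn\rho^dh^{(d+1)/2}\le Ch^{-(d+1)/2}$. So $ND^\gamma\le Ch^{(d-1)/2}\to0$, and the peel sweeps. Descendants of a sweeping cell sweep, since $ND^\gamma$ cannot increase.

Finally, consider $A_\tau$, the first cell of the chain that sweeps. If $D\ge\rho\sqrt h$, then $N\le h^{-d}$. Otherwise $N\le C(n\rho^dh^{d/2}+\log n)\le Ch^{-d}$. In both cases $\mu(A_\tau)\le Ch^{-d}/n\le C\rho^dh$.
\end{pf}

Fix one of these cubes $Q$. Peeling never discards the data that a later estimate needs.

\begin{pro}\label{accuracy}
Every tip with $m(\bz)\ge2\delta$ satisfies
$$|\hat f(\bz)-f(\bz)|\le Ch\sqrt{\rho\log n/m(\bz)}.$$
\end{pro}

\begin{pf}{Proposition \ref{accuracy}}
Let $\by\in B_e$, $e\ne0$. Then $|y_j|\le|z_j|$ for all $j$, and $|y_k|\le|z_k|/2$ for some $k$. Thus $\|\by\|<\|\bz\|$ and $\|\by\|^2\le\|\bz\|^2-3y_k^2$. Suppose that an earlier cut, with tip $\bz'$ and $\ell'=\ell(\bz')$, removes $\by$. Since $\|\bz'\|\ge\|\bz\|$, (\ref{remove}) gives $\ell'>0$ and
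$$\|\by-\bz'\|^2\le\ell'^2-3y_k^2.$$
But then $|y_k|\ge|z'_k|-\ell'\ge m(\bz')-\ell'\ge\ell'$, and the right-hand side is negative. This is impossible, so the cell still holds all the observations in $B_e$. Now apply Lemma \ref{estim}, with $n\mu(B_e)\ge n\delta^{d-1}m(\bz)/2\asymp m(\bz)/(\rho h^2)$.
\end{pf}

Call $\bx\in Q$ \emph{regular} if
$$b(\bx)\ge\delta\log n\quad\mbox{and}\quad|f(\bx)|\ge h\sqrt{\rho/m(\bx)}\,\log n.$$
For such a point, put
$$\lambda(\bx)=\min\big(|f(\bx)|^{1/s},b(\bx)\big)\ge\delta\log n,\qquad t=\frac{2^{-1/s}\lambda(\bx)}8=\frac{4^{1/s}\lambda(\bx)}K.$$
The functions $m$ and $b$ are 1-Lipschitz and $f$ is $s$-H\"older. Therefore
\begin{equation}\label{slow}
\|\by-\bx\|\le8t\quad\Longrightarrow\quad\frac{f(\by)}{f(\bx)},\ \frac{m(\by)}{m(\bx)},\ \frac{b(\by)}{b(\bx)}\in\Big[\frac12,\frac32\Big].
\end{equation}
If a tip $\bz$ is within distance $8t$ of $\bx$, Proposition \ref{accuracy} then gives $\hat f(\bz)/f(\bx)\in[1/4,2]$. For such a tip,
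\begin{equation}\label{ell}
\ell(\bz)=0\ \mbox{ if }f(\bx)<0,\qquad ct\le\ell(\bz)\le t\ \mbox{ if }f(\bx)>0.
\end{equation}

A cell does not see the empty corners of its region, so a peel may extend far from its tip. The next result shows that this does not affect regular points.

\begin{pro}\label{near}
If a regular point $\bx$ lies in the peel with tip $\bz$, then $\|\bx-\bz\|\le4t$.
\end{pro}

\begin{pf}{Proposition \ref{near}}
We first show that, for any tip $\bz$,
\begin{equation}\label{boot}
\|\bx-\bz\|\le\ell(\bz)+4t\quad\Longrightarrow\quad\ell(\bz)\le t.
\end{equation}
By (\ref{ell}), it is enough to rule out $u=\|\bx-\bz\|>8t$. In that case $u<2\ell(\bz)$, so
$$Ku/2\le\min\big(\hat f(\bz)_+^{1/s},b(\bz)\big).$$
In particular $u\le b(\bz)/2$, whence $b(\bz)\le2b(\bx)$ and $m(\bx)\le2m(\bz)$. Proposition \ref{accuracy} gives $(Ku/2)^s\le\hat f(\bz)\le2|f(\bx)|+u^s$. Since $(K/2)^s\ge2$, it follows that $(Ku/2)^s\le4|f(\bx)|$. Altogether $Ku/2\le4^{1/s}\lambda(\bx)$, that is, $u\le2t$. This contradiction proves (\ref{boot}).

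Now consider the convex set
$$\{\by:\|\by-\bx\|\le t,\ 3t^2\le\ip{\bx-\by}\bx\le4t^2\}.$$
As $\|\bx\|\ge m(\bx)\ge8t$, it lies in the interior of $Q$ and has volume at least $ct^{d+1}/\rho\ge c\log^3n/n$. By Lemma \ref{sample}$(i)$ it contains an observation $\bv$.

The first cut that removes $\bv$, if there is one, also removes $\bx$. Indeed, its tip $\bz'$ satisfies $\|\bz'\|\ge\|\bv\|$, so $\|\bv-\bz'\|\le\ell(\bz')$ by (\ref{remove}). By (\ref{boot}), $\ell(\bz')\le t$, and so $\|\bx-\bz'\|\le2t$. Then
$$\ip{\bx-\bv}{\bz'}=\ip{\bx-\bv}\bx+\ip{\bx-\bv}{\bz'-\bx}\ge3t^2-2t^2>0.$$
Consequently, $\bv$ is still in the cell when the peel containing $\bx$ is cut off. The tip $\bz$ of that peel has $\|\bz\|\ge\|\bv\|$, and
$$\|\bx\|^2-\|\bz\|^2\le\|\bx\|^2-\|\bv\|^2\le2\ip{\bx-\bv}\bx\le8t^2.$$
By (\ref{remove}), $\|\bx-\bz\|\le\ell(\bz)+3t$, and (\ref{boot}) finishes the proof.
\end{pf}

\subsection{Proof of the theorem}

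We bound the integral of $|f|$ over the points of $Q$ at which $g_n\ne\mathbf 1_{[f>0]}$. The cell $A_\tau$ contributes at most $C\rho^dh$. The points that are not regular contribute at most
$$C\rho^{d-1}\delta\log n+C(\rho\sqrt h\log n)^d+h\log n\int_Q\sqrt{\rho/m}\,\mathrm d\mu\le C\rho^dh\log^2n.$$

Let $\bx$ be a regular point of a peel with tip $\bz$. If $f(\bx)<0$, then $\ell(\bz)=0$ by Proposition \ref{near} and (\ref{ell}). The peel is then empty and votes 0, which is correct. If $f(\bx)>0$, we call the tip \emph{active}. By Fact \ref{sweep}, $\bx$ is misclassified only if it falls in an empty leaf of the peel.
\medskip

Fix an active tip, and write $u=f(\bz)$, $\ell=\ell(\bz)$ and $k=nv(\bz)$. By Proposition \ref{near}, (\ref{slow}) and (\ref{ell}), we have $0<f\le2u$ at the regular points of the peel and $f\ge u/3$ at its observations. Also,
$$\ell\asymp\min\big(u^{1/s},b(\bz)\big),\qquad\ell\ge c\delta\log n,\qquad k\ge c(\ell/\delta)^{d+1}\ge\log n.$$
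The peel therefore holds at most $Ck$ observations. Each initial segment of its sweep is the set of observations in a convex set. By Fact \ref{sweep} and Lemma \ref{sample}$(iii)$, the number $E$ of its empty leaves satisfies
$$E\le1+\max_{0\le j\le Ck}\big(Cj^{d/(d+1)}\log^2n-uj/3\big).$$
A term of the maximum is positive only if $u\le Cj^{-1/(d+1)}\log^2n$. It follows that
$$uE\le C\min\big(uk^{d/(d+1)},k^a\big)\log^4n.$$
An empty leaf has volume at most $C\log n/n$, by Lemma \ref{sample}$(i)$. So the regular points of the peel contribute at most
\begin{equation}\label{peel}
Cv(\bz)\min\Big(\frac{u\delta}\ell,\frac{\delta^2}{\ell^2}\Big)\log^5n\le Cv(\bz)\Big(h+\frac{\delta^2}{b(\bz)^2}\Big)\log^5n.
\end{equation}
In the last step, either $\ell\asymp b(\bz)$, or $u\asymp\ell^s$ and then $u\delta/\ell\le C\delta^s=Ch$.
\medskip

To sum (\ref{peel}), attach to each active tip the set
$$\Pi(\bz)=\big\{\by:\|\by-\bz\|\le\ell/8,\ \big|\|\by\|^2-\|\bz\|^2\big|\le\ell^2/8\big\}\subset Q.$$
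In polar coordinates one sees that $\mu(\Pi(\bz))\ge cv(\bz)$. On this set, $\delta\le b\le2b(\bz)$. Suppose that $\bz'$ is a later active tip with $\ell(\bz')\le2\ell$, and that $\Pi(\bz')$ meets $\Pi(\bz)$. Then $\|\bz'-\bz\|\le3\ell/8$ and $\|\bz\|^2-\|\bz'\|^2\le5\ell^2/8$. By (\ref{remove}), the cut at $\bz$ would have removed $\bz'$, which is absurd. Hence the sets $\Pi(\bz)$ whose values $\ell(\bz)$ lie in the same interval $[2^{-i},2^{-i+1})$ are disjoint. Only $\mathrm O(\log n)$ such intervals occur, and so
\begin{align*}
\sum_{\bz\ \mathrm{active}}v(\bz)\Big(h+\frac{\delta^2}{b(\bz)^2}\Big)&\le C\log n\int_{Q\cap\{b\ge\delta\}}\Big(h+\frac{\delta^2}{m(\bx)^2}+\frac{\delta^2}{h\|\bx\|^2}\Big)\mu(\mathrm d\bx)\\
&\le C\log n\,\Big(\rho^dh+\rho^{d-1}\delta+\frac{\delta^2}h\rho^{d-2}\log n\Big)\le C\rho^dh\log^2n.
\end{align*}
The cube $Q$ thus contributes at most $C\mu(Q)h\log^7n$. Since $h\asymp n^{-s/(s+d)}$, summing over the cubes proves Theorem \ref{upper}.\hfill$\blacksquare$

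\section{Some technical results}

We use two classical results. By John's theorem, every convex body has an affine image that contains the unit ball and is contained in the concentric ball of radius $d$. By the relative Vapnik--Chervonenkis inequalities (see Boucheron, Bousquet and Lugosi, 2005, Section 5), for a class of sets $E$ of fixed finite VC dimension, the empirical measure $P_n$ of $n$ independent draws from $P$ satisfies, with probability at least $1-1/n$,
\begin{equation}\label{vc}
n|P_n(E)-P(E)|\le C\big(\sqrt{nP(E)\log n}+\log n\big)\quad\mbox{for all }E.
\end{equation}

Write $I(A)=\{i:\bX_i\in A\}$. The covering used for $(ii)$ below is that of Dudley (1974) and Bronshtein and Ivanov (1975). The exponent $a$ is familiar from the theory of random polytopes (B\'ar\'any and Larman, 1988).

\begin{lem}\label{sample}
For every $f$, with probability $1-\mathrm O(1/n)$, the $\bX_i$'s have distinct first coordinates and the following statements hold for all convex sets $A$ and all boxes $B$ in $[0,1]^d$.
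\begin{enumerate}
\item[$(i)$] $N(A)\le C(n\mu(A)+\log n)$ and $n\mu(A)\le C(N(A)+\log n)$.
\item[$(ii)$] For every $v>0$, the convex sets of volume at most $v$ give at most $\exp(C(1+nv)^a\log^2n)$ different sets $I(A)$.
\item[$(iii)$] $\big|\sum_{i\in I(A)}(Z_i-f(\bX_i))\big|\le CN(A)^{d/(d+1)}\log^2n$.
\item[$(iv)$] $|N(B)-n\mu(B)|+\big|Z(B)-n\int_Bf\,\mathrm d\mu\big|\le C\big(\sqrt{n\mu(B)\log n}+\log n\big)$.
\end{enumerate}
\end{lem}

\begin{pf}{Lemma \ref{sample}}
Almost surely, no hyperplane contains more than $d$ observations. Statement $(i)$ then follows from John's theorem and (\ref{vc}) for ellipsoids. Statement $(iv)$ is (\ref{vc}) for the sets $B\times\{0\}$ and $B\times\{1\}$.

For $(ii)$, note that $I(A)$ is determined by the vertices of the convex hull $P$ of the observations in $A$. It suffices to show that $P$ has at most $C(1+n\mu(P))^a\log n$ vertices. This follows from $(i)$ when $n\mu(P)\le1$. Otherwise put $\theta=(n\mu(P))^{-1/(d+1)}$, and let $P'$ be the affine image of $P$ given by John's theorem. Choose an outer unit normal $\nu(\by)$ at each vertex $\by$ of $P'$. The points $\by+\nu(\by)$ lie on the boundary of the convex set of points within distance 1 of $P'$. This boundary is a 1-Lipschitz image of the sphere of radius $d+1$, so it is covered by $C\theta^{1-d}$ sets of diameter $\theta$.

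Suppose that $\by+\nu(\by)$ and $\by'+\nu(\by')$ are in the same set. Since $\ip{\by-\by'}{\nu(\by)-\nu(\by')}\ge0$, both $\|\by-\by'\|$ and $\|\nu(\by)-\nu(\by')\|$ are at most $\theta$. Therefore
$$0\le\ip{\by-\by'}{\nu(\by)}\le\ip{\by-\by'}{\nu(\by)-\nu(\by')}\le\theta^2.$$
So the vertices of $P'$ are covered by $C\theta^{1-d}$ convex sets of volume $C\theta^{d+1}$. Their preimages have volume at most $C/n$, and each holds at most $C\log n$ observations by $(i)$. This proves $(ii)$.

By $(i)$ and $(ii)$, there are at most $\exp(Ck^a\log^3n)$ sets $I(A)$ of size $k\ge1$. Given the $\bX_i$'s, Hoeffding's inequality and the union bound show that all the corresponding sums are at most $C\sqrt{k^{1+a}\log^3n}$ in absolute value, with probability at least $1-n^{-2}$. Since $(1+a)/2=d/(d+1)$, a union bound over $k$ gives $(iii)$.
\end{pf}

\begin{lem}\label{estim}
Let $f\in\mathcal F_{d-1}$. On the event of Lemma \ref{sample}, every estimate of the form (\ref{est}) satisfies, for all $\bx\in B_0$,
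$$|\hat f-f(\bx)|\le\mathrm{diam}(B_0)^s+C\max_{e\ne0}\sqrt{\frac{\log n}{n\mu(B_e)}}.$$
\end{lem}

\begin{pf}{Lemma \ref{estim}}
Each summand of $f$ ignores a coordinate, so the alternating sum of $f$ over the corners of any box vanishes. Let $\bar f_e$ be the mean of $f$ on $B_e$. Averaging over the corners, we get $\sum_e(-1)^{e_1+\cdots+e_d}\bar f_e=0$. By Lemma \ref{sample}$(iv)$, $|Z(B_e)/N(B_e)-\bar f_e|\le C\sqrt{\log n/(n\mu(B_e))}$, the bound being trivial when $n\mu(B_e)\le C\log n$. Finally, $|\bar f_0-f(\bx)|\le\mathrm{diam}(B_0)^s$.
\end{pf}

We now return to the setting of Section \ref{hard}. Let $W$ be the set of points $\bx$ such that $\omega_J(\bx)\in[1/(16d),1/(8d)]$ for all $J$, and $\mathrm{dist}(x_j/\delta,\mathbb Z)\ge1/4$ for all $j$. Then $\E\mu(W)=(64d)^{-d}$, and $f_\omega\ge h/(64d)$ on $W$.

\begin{lem}\label{blind}
There is a constant $C_1$ with the following property. Fix at most $n^\kappa$ measurable maps, each of which turns a list of labeled points into a function from $[0,1]^d$ to $[0,1]$. With probability $1-\mathrm O(1/n)$ over $\omega$ and $\mathcal D_n$, inequality (\ref{local}) holds for all convex $A$ with $\mu(A)\ge\eps/n$ and all $G$ such that either
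\begin{enumerate}
\item[$(i)$] $A$ is spread and $G$ is the constant 0 or 1; or
\item[$(ii)$] $A$ is blind (and a box, in the axis-parallel case), and $G$ is the output of one of the maps on the observations in $A$.
\end{enumerate}
\end{lem}

\begin{pf}{Lemma \ref{blind}}
Put $\Lambda=(f_\omega)_+-f_\omega G\ge0$. Let $\bar\Lambda_J$ be its average over the coefficients of the $J$-tubes, with $G$ and the other coefficients held fixed. At a point of $W$, write $f_\omega=u+v\,\omega_J$, where $v\ge h/(4d)$ and $0\le u\le h/(16d)\le v/4$. If $\xi$ is uniform on $[-1,1]$, then
\begin{equation}\label{avg}
\bar\Lambda_J=\E(u+v\xi)_+-uG\ge\E(u+v\xi)_+-u=\frac{(v-u)^2}{4v}\ge\frac h{64d}.
\end{equation}

Condition on $\bX_i$'s that satisfy parts $(i)$ and $(ii)$ of Lemma \ref{sample}. Fix a polytope $P$, a set $J$, a set $I$ of indices, and one of the maps. Let $G$ be the output of this map on $(\bX_i,Y_i)_{i\in I}$, and consider the event
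$$\mathcal B=\Big\{\int_P(\Lambda-\bar\Lambda_J)\,\mathrm d\mu<-\eps h\mu(P)\Big\}.$$
Let $\mathbb P_0$ be the law under which the labels indexed by $I$ are fair coins independent of $\omega$. Under $\mathbb P_0$, condition on these labels and on the coefficients of the other tubes. The integral is then a sum of independent centered terms, one for each $J$-tube $T$, with range at most $h\mu(P\cap T)$. By Hoeffding's inequality, $\mathbb P_0(\mathcal B)\le\exp(-2\eps^2r_J(P))$. The true law has density $\prod_{i\in I}(1+Z_if_\omega(\bX_i))$ with respect to $\mathbb P_0$, and this density has second moment at most $\exp(h^2|I|/4)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{tail}
\mathbb P(\mathcal B)\le\exp\big(h^2|I|/8-\eps^2r_J(P)\big).
\end{equation}

Next, there is a deterministic family of at most $n^C$ polytopes such that the closure of every convex $A$ with $\mu(A)\ge\eps/n$ contains a member $P$ with $\mu(P)\ge(1-\eps)\mu(A)$. To see this, put $A$ in John's position and take the hull of a fine net. This gives an inscribed polytope with at most $C$ vertices and volume at least $(1-\eps/2)\mu(A)$. As $A$ contains a ball of radius $c/n$, each vertex can be moved by $\mathrm O(n^{-2})$ to a point of $A\cap n^{-4}\mathbb Z^d$. The volume changes by $\mathrm O(n^{-2})$.

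For each $P$ in the family, with $v=\mu(P)$, consider the sets $J$ such that
$$r_J(P)\ge\tfrac12C_1\big(nh^2v+H(v)\big).$$
Apply (\ref{tail}) to all the maps and to all sets $I=I(A)$ with $\mu(A)\le2v$. There are at most $\exp(CH(v))$ such sets, by Lemma \ref{sample}$(ii)$ or, for boxes, by the bound $(n+1)^{2d}$. Each has size at most $C(nv+\log n)$. Since $H(v)\ge\log n$, the probabilities (\ref{tail}) add up, over all choices, to at most $1/n$ when $C_1$ is large. The same holds for constant $G$, with $I=\emptyset$ and $r_J(P)\ge\frac12C_1\log n$.

Suppose that none of these events occurs, and let $A$ and $G$ be as in the statement. Take $J$ with $r_J(A)=r(A)$, and $P$ as above. Then $r_J(P)\ge r(A)/2$, so $(P,J)$ is among the pairs considered. By (\ref{avg}),
$$\int_A\Lambda\,\mathrm d\mu\ge\int_P\bar\Lambda_J\,\mathrm d\mu-\eps h\mu(P)\ge\frac h{64d}\big(\mu(A\cap W)-\eps\mu(A)\big)-\eps h\mu(A),$$
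which implies (\ref{local}).
\end{pf}

\begin{pf}{Theorem \ref{main}}
The first two lines follow from Theorems \ref{axis}, \ref{lower} and \ref{upper}.
\medskip

\noindent\emph{All classifiers, and spherical splits.} Take $p=d-1$ and $M=\lceil Cn^{1/(2s+d-1)}\rceil$. For $C$ large, the box $A=[0,1]^d$ is blind with $H=\log n$, since $r(A)=M^{d-1}$. Lemma \ref{blind}$(ii)$, applied to the conditional mean of $g_n$ given $\mathcal D_n$, yields the lower bound $cn^{-s/(2s+d-1)}$ for every classifier.

Conversely, define $\hat f(\bx)$ by (\ref{est}), with $I_j^1=[0,1]$ and $I_j^0\ni x_j$ of length $n^{-1/(2s+d-1)}$. By Lemma \ref{estim},
\begin{equation}\label{sup}
\sup_\bx|\hat f(\bx)-f(\bx)|\le Cn^{-s/(2s+d-1)}\sqrt{\log n}
\end{equation}
with probability $1-\mathrm O(1/n)$. The classifier $\mathbf 1_{[\hat f>0]}$ has excess error of at most this order, and Theorem \ref{sphere} transfers the bound to spherical splits.
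\medskip

\noindent\emph{Non-cellular trees.} Take $p=d-1$ and $M=\lceil(n\log^3n)^{1/d}\rceil$. By (\ref{convex}) and (\ref{r}), a leaf with $\mu(A)\ge\eps/n$ has
$$r(A)\ge c\big(\mu(A)/\delta^d\big)^{(d-1)/d}\ge c\log^{3/2}n,$$
so it is spread. Proposition \ref{frontier} gives the lower bound $c(n\log^3n)^{-s/d}$. Together with the bound for all classifiers, this gives the exponent $s/\max(d,2s+d-1)$.

For the upper bound, work on the event of Lemma \ref{sample} and put
$$\ell_0=n^{-1/\max(d,2s+d-1)}\log^{1/s}n.$$
Then $\ell_0^s$ exceeds the bound (\ref{sup}), and $n\ell_0^d\ge\log n$. Subdivide the unit cube dyadically. Stop at a cube of side $\ell$ if $\ell\le2\ell_0$, or if $|\hat f|\ge2d\ell^s$ at its center. On each final cube $|f|\le C\ell^s$, because its parent, if any, was subdivided. The cubes with $\ell\le2\ell_0$ thus contribute at most $C\ell_0^s$ in total.

On any other final cube, $f$ has constant sign, equal to that of $\hat f$ at the center. If the sign is negative, cut perpendicularly to the first axis through every observation. All leaves are then empty and vote 0. If it is positive, sweep. By Fact \ref{sweep} and Lemma \ref{sample}, there are at most $C\sqrt{n\ell^d\log n}$ empty leaves, each of volume at most $C\log n/n$. As $s\le d/2$, the cube contributes at most
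$$C\ell^d\,\ell^{s-d/2}n^{-1/2}\log^{3/2}n\le C\ell^d\ell_0^s\log n.$$
Summing over the cubes gives $\mathcal E(g_n)\le Cn^{-s/\max(d,2s+d-1)}\log^2n$, with axis-parallel splits only.
\end{pf}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

I.~B\'ar\'any and D.G.~Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35:274--291, 1988.

G.~Biau and L.~Devroye. Cellular tree classifiers. \emph{Electronic Journal of Statistics}, 7:1875--1912, 2013.

G.~Blanc, J.~Lange, and L.-Y.~Tan. Top-down induction of decision trees: Rigorous guarantees and inherent limitations. In \emph{Innovations in Theoretical Computer Science}, 2020.

S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

L.~Breiman, J.H.~Friedman, R.A.~Olshen, and C.J.~Stone. \emph{Classification and Regression Trees}. Wadsworth, Belmont, 1984.

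E.M.~Bronshtein and L.D.~Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16:852--853, 1975.

M.D.~Cattaneo, R.~Chandak, and J.M.~Klusowski. Convergence rates of oblique regression trees for flexible function libraries. \emph{The Annals of Statistics}, 52:466--490, 2024.

R.M.~Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10:227--236, 1974.

O.~Linton and J.P.~Nielsen. A kernel method of estimating structured nonparametric regression based on marginal integration. \emph{Biometrika}, 82:93--100, 1995.

C.~Scott and R.D.~Nowak. Minimax-optimal classification with dyadic decision trees. \emph{IEEE Transactions on Information Theory}, 52:1335--1353, 2006.

C.J.~Stone. The use of polynomial splines and their tensor products in multivariate function estimation. \emph{The Annals of Statistics}, 22:118--171, 1994.

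Y.S.~Tan, A.~Agarwal, and B.~Yu. A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. In \emph{Artificial Intelligence and Statistics}, 2022.

Y.S.~Tan, J.M.~Klusowski, and K.~Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

Z.~Xu, Y.~Cai, and Y.S.~Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.

Z.~Xu, S.~Ghosh, and Y.S.~Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

Y.~Yang. Minimax nonparametric classification---Part I: Rates of convergence. \emph{IEEE Transactions on Information Theory}, 45:2271--2284, 1999.

Y.~Zhang, J.C.~Duchi, M.I.~Jordan, and M.J.~Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. In \emph{Advances in Neural Information Processing Systems}, 2013.
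\par}
\end{document}
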